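\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}
\def\P{\mathbf{P}}
\def\la{\langle}
\def\ra{\rangle}
\def\dist{\operatorname{dist}}

\begin{document}

\title{On the existence of convex representations of a convex set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\K=\{x\in\R^n: g_j(x)\geq0,\ j=1,\ldots,m\}$ be compact and convex, where the $g_j$'s are smooth but need not be concave. We show that if the active gradients are linearly independent, then each $g_j$ becomes concave on $\K$ after multiplication by a positive function. No curvature assumption is needed. For polynomial data the multipliers are rational, and they can be taken polynomial under a finiteness condition on the complex Gauss map. In particular, a convex body $\{g\geq0\}$ whose projective hypersurface is nonsingular is a sublevel set of a convex polynomial. Neither hypothesis can be dropped. For one nondegenerate constraint, a polynomial multiplier always exists when $n\leq3$, but for every $n\geq4$ some quartic body has no representation by concave polynomials. Finally, a convex set in $\R^3$ with a nondegenerate polynomial representation may have no $C^1$ concave representation satisfying Slater's condition, even with bounded auxiliary variables.
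\end{abstract}

\maketitle

\section{Introduction}

Let $n\geq2$, let $f:\R^n\to\R$ be convex and continuously differentiable, and consider
\begin{equation}\label{setk}
\P:\quad f^*:=\min\,\{f(x):x\in\K\},\qquad
\K:=\{x\in\R^n: g_j(x)\geq0,\ j=1,\ldots,m\},
\end{equation}
where $\K$ is compact and convex. If the $g_j$'s are concave, they form a \emph{convex representation} of $\K$ and $\P$ is a convex program. Lasserre \cite{las1,las2} studied the case where they are not. He assumed only Slater's condition and the nondegeneracy condition
\begin{equation}\label{dege}
\nabla g_j(x)\neq0\quad\text{whenever $x\in\K$ and $g_j(x)=0$.}
\end{equation}
He proved that the Karush-Kuhn-Tucker (KKT) points are then exactly the minimizers, and that stationary points of the log-barrier accumulate only at minimizers. This holds even when $\K$ is convex ``by accident'', that is, when the sets obtained by tightening the constraints are not convex.

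These results raise a prior question. Is the class of such sets really larger than the class of feasible sets of convex programs, or is a nonconvex representation always a convex one that has been badly scaled? The answer must depend on the functions allowed. One minus the gauge of $\K$ is concave, but is in general neither differentiable nor polynomial. The function $-\dist(\cdot,\K)^2$ is concave and differentiable, but violates Slater's condition. One wants a convex representation of the same kind as the given one.

Two cases are understood. For a single smooth constraint, it is classical that there is a smooth concave defining function. Herbig and McNeal \cite{hm} give three constructions, none of which preserves polynomials. For polynomial constraints, Helton and Nie \cite[\S4]{hn1}, \cite[\S5]{hn2} construct new defining polynomials, concave on $\K$, when the pieces of the boundary have \emph{positive curvature}; see also Kriel and Schweighofer \cite{ks}. Positive curvature is an open condition, which leaves room for polynomial approximation. It also excludes the sets that are convex by accident. At a point of zero curvature, concavity of $hg_j$ imposes \emph{equations} on the derivatives of the multiplier $h$, and approximation destroys them.

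\medskip
{\bf Contribution.} We answer the question with no assumption on curvature.

\smallskip
(a) If the active gradients are linearly independent, there are positive multipliers $h_j$ such that every $h_jg_j$ is concave on $\K$. They are rational when the $g_j$'s are polynomials (Theorem \ref{th-main}). For data that are only $C^1$, there is a $C^1$ convex representation with at most $m$ constraints (Proposition \ref{c1}).

\smallskip
(b) The multipliers can be taken polynomial under a condition on the \emph{complex} zeros of $g_j$ (Theorem \ref{th-poly}). The condition holds for all nonsingular projective hypersurfaces of degree at least two, and it always holds when $m=1$ and $n\leq3$. If moreover $m=1$ and the leading form of $g_1$ is definite, then $\K$ is a sublevel set of a polynomial that is convex on all of $\R^n$.

\smallskip
(c) For every $n\geq4$ there is a convex body, defined by one nondegenerate quartic inequality, that has no representation by polynomials concave on it (Theorem \ref{th-quartic}).

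\smallskip
(d) Linear independence cannot be weakened to (\ref{dege}). There is a convex set in $\R^3$, defined by three polynomials satisfying the hypotheses of \cite{las2}, that is not even a projection of the compact feasible set of a strictly feasible $C^1$ convex program (Theorem \ref{th-none}).

\smallskip
So under the usual constraint qualification, convex optimization and convex programming differ only by a rescaling of the constraints. In full generality, the framework of \cite{las1,las2} contains new sets.

The proofs of (a) and (b) rest on one observation: the equations at points of zero curvature are satisfied when the length of $\nabla(h_jg_j)$ on the boundary is a function of the tangent hyperplane. We first choose this function to accommodate the corners of $\K$. We then clear denominators with a polynomial which, at each boundary point, is a function of the tangent hyperplane to high order.

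\section{Main result}

\begin{assumption}\label{ass1}
The set $\K$ in (\ref{setk}) is nonempty, compact and convex. The $g_j$'s are $C^1$, and at every $x\in\K$ the gradients $\nabla g_j(x)$ with $g_j(x)=0$ are linearly independent.
\end{assumption}

For $m=1$ the last requirement is just (\ref{dege}). In general it implies that the interior of $\K$ is nonempty and is the set where all $g_j$'s are positive. We place the origin in this interior, and put
\[
A_j:=\{a\in\K:g_j(a)=0\},\qquad
\nu_j(a):=\frac{\nabla g_j(a)}{\la a,\nabla g_j(a)\ra}\quad(a\in A_j).
\]
Convexity gives $\la\nabla g_j(a),x-a\ra\geq0$ on $\K$, strictly at interior points. So the denominator is negative, and $\xi=\nu_j(a)$ satisfies
\begin{equation}\label{supp}
\la\xi,a\ra=1,\qquad \la\xi,x\ra\leq1\quad\forall x\in\K.
\end{equation}
Conversely, by the KKT conditions, every $\xi$ satisfying (\ref{supp}) is a convex combination of the $\nu_k(a)$ with $a\in A_k$.

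\begin{lem}\label{face}
Let Assumption \ref{ass1} hold. If $a\in A_j$, $x\in\K$ and $\la\nu_j(a),x\ra=1$, then $x\in A_j$ and $\nu_j(x)=\nu_j(a)$.
\end{lem}

\begin{proof}
Let $\xi:=\nu_j(a)$ and $F:=\{x\in\K:\la\xi,x\ra=1\}$. For $x\in F$, write $\xi$ as a convex combination, with positive weights, of some vectors $\nu_k(x)$. Each of them satisfies $\la\nu_k(x),a\ra=1$, and so lies in the simplex spanned by the $\nu_i(a)$. As $\xi$ is a vertex of this simplex, each of them equals $\xi$. Hence $F$ is covered by the closed sets $F_k:=\{x\in F\cap A_k:\nu_k(x)=\xi\}$. These are disjoint by linear independence. Since $F$ is connected and $a\in F_j$, we get $F=F_j$.
\end{proof}

\begin{lem}\label{weight}
Let Assumption \ref{ass1} hold and fix $j$. There is a polynomial $\Lambda$, positive on $\nu_j(A_j)$, such that
\begin{equation}\label{out}
\big\la\nu_k(a)-\nu_j(a),\,(\nabla\ln\Lambda)(\nu_j(a))\big\ra>1
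\qquad\forall k\neq j,\ \forall a\in A_j\cap A_k.
\end{equation}
\end{lem}

\begin{proof}
If there is no such pair $(k,a)$, take $\Lambda=1$. Otherwise let $E$ be the convex hull of $\bigcup_{k\neq j}\nu_k(A_k)$, a compact set. We claim that $E$ does not meet $\nu_j(A_j)$. Indeed, suppose $\nu_j(a)=\sum_it_i\nu_{k_i}(a_i)$ with $t_i>0$, $\sum_it_i=1$ and $k_i\neq j$. Then $\la\nu_{k_i}(a_i),a\ra=1$ for all $i$. By Lemma \ref{face}, $a\in A_{k_i}$ and $\nu_{k_i}(a_i)=\nu_{k_i}(a)$, which contradicts linear independence at $a$.

The function $W:=\dist(\cdot,E)^2$ is convex and $C^1$, and vanishes at $\nu_k(a)$. So
\[
\la\nu_k(a)-\nu_j(a),\nabla W(\nu_j(a))\ra\leq-\min_{\nu_j(A_j)}W<0.
\]
Thus ${\rm e}^{-MW}$ satisfies (\ref{out}) for large $M$. Take for $\Lambda$ a polynomial that is $C^1$-close to it on a ball containing $\nu_j(A_j)$.
\end{proof}

Now let the $g_k$'s be smooth, meaning $C^\infty$. Fix $j$ with $A_j\neq\emptyset$, and write $g:=g_j$, $A:=A_j$ and $X:=\{x\in\R^n:g(x)=0\}$. We work on a set $\Omega$ which is either $\K$ or, when $m=1$, any closed ball containing $\K$ in its interior. When $m=1$ we take $\Lambda=1$. For a large constant $C_0$,
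\[
q:=C_0\,g^2-\la x,\nabla g\ra
\]
is positive on $\Omega$, and $\nu:=-\nabla g/q$ extends $\nu_j$.

By the implicit function theorem there is a smooth function $\gamma$ near $A$, equal to $1$ on $X$, such that $\pi(x):=x/\gamma(x)\in X$. It is locally homogeneous of degree one, and $\nabla\gamma=\nu\circ\pi$. When $m=1$ it is the gauge of $\K$, which is smooth on $\R^n\setminus\{0\}$. Put
\[
\rho:=\gamma-1,\qquad H:=\nabla^2\gamma,\qquad
\tau:=(\nabla\ln\Lambda)\circ\nabla\gamma,\qquad x^\sharp:=x+\rho(x)\tau(x).
\]
The quotient $-g/\rho$ is smooth and positive near $A$, and equals $q$ on $X$. For a matrix $M$ we write $M[v]:=v^TMv$. We shall compare Hessians with
\[
Q_x(v):=H(x^\sharp)[v]+\rho(x)^2|v|^2+\la\nabla\rho(x),v\ra^2.
\]
Call a smooth function $h$, defined near $\Omega$, a \emph{good multiplier} if
\begin{itemize}
\item $h>0$ on $\Omega$, and $\nabla^2(-hg)$ is positive definite on $\Omega\setminus A$;
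\item there is $c>0$ such that $\nabla^2(-hg)(x)[v]\geq c\,Q_x(v)$ for all $v$ and all $x\in\Omega$ near $A$.
\end{itemize}
The first property implies that $hg$ is concave on $\Omega$. The second will make this stable under a class of perturbations, which we now describe.

A smooth function $e$ is \emph{$k$-composite} at $a\in A$ if there is a polynomial $F$ with
\begin{equation}\label{comp}
e(x)-F(\nu(x))=O(|x-a|^{k+1})\qquad\text{as $x\to a$ in $X$.}
\end{equation}
Equivalently, $e\circ\pi$ and $F\circ\nabla\gamma$ have the same $k$-jet at $a$. One may assume $\deg F\leq k$. Fix a norm on the polynomials of degree at most $2$, and set
\[
[e]:=\sup_{a\in A}\ \inf\,\{\|F\|:\ \deg F\leq2,\ \text{(\ref{comp}) holds with $k=2$}\}\in[0,\infty].
\]

\begin{lem}\label{good}
Let Assumption \ref{ass1} hold, with smooth $g_k$'s.

{\rm (i)} There is a good multiplier of the form $\Lambda(\nu)/q+g\psi$, with $\psi$ smooth near $\Omega$.

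{\rm (ii)} Let $h$ be a good multiplier. Let $e_\ell$ be smooth functions such that $e_\ell\to0$ in $C^3$ on a neighborhood of $\Omega$ and $[q\,e_\ell]\to0$. Then $h+e_\ell$ is a good multiplier for large $\ell$.
\end{lem}

\begin{proof}
Throughout, $x\in\Omega$ is close to $A$, $t:=|\rho(x)|$, $\rho_v:=\la\nabla\rho(x),v\ra$ and $Q:=Q_x(v)$. Implied constants do not depend on $x$ or $v$.

\smallskip
{\it Step 1: there is $c>0$ such that $H(y)\succeq0$ whenever $|y-x^\sharp|\leq ct$.}
Near a point of $A$ where only $g$ is active, $\gamma$ is the gauge of $\K$ and so is convex. Such points are dense in $A$ by linear independence. Hence $H\succeq0$ on $A$. Since $H(y)=H(\pi(y))/\gamma(y)$, it is enough to show that $\pi(y)\in A$. This is clear if $m=1$.

Otherwise $x\in\K$, $\rho(x)=-t$, and $y=x-t(\tau+w)$ with $|w|\leq c$. Then
\[
\pi(y)=x+t\zeta+O(t^2),\qquad \zeta:=(1+\la\nabla\gamma(x),\tau+w\ra)\,x-(\tau+w).
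\]
Let $k\neq j$. At a point $x=a\in A\cap A_k$ we have
\[
\la\nu_k(a),\zeta\ra=1-\la\nu_k(a)-\nu(a),\tau+w\ra.
\]
By (\ref{out}) this is negative if $c$ is small, so $\la\nabla g_k(a),\zeta\ra>0$. By compactness there is $c'>0$ with $g_k(\pi(y))\geq g_k(x)+c't\geq0$ for $x\in\K$ in a neighborhood of $A\cap A_k$. For $x$ outside that neighborhood and close enough to $A$, $g_k(x)$ is bounded away from $0$, and again $g_k(\pi(y))\geq0$. So $\pi(y)\in A$.

\smallskip
{\it Step 2: if $|y-x|=O(t)$, then}
\begin{equation}\label{dom}
|H(y)[v]|+|H(y)v|^2+t\,|\nabla^3\gamma(y)[\,\cdot\,,v,v]|=O(Q).
\end{equation}
By Step 1, for $|w|\leq ct$,
\[
0\leq H(x^\sharp\pm w)[v]=H(x^\sharp)[v]\pm\nabla^3\gamma(x^\sharp)[w,v,v]+O(t^2|v|^2).
\]
Also $|H(x^\sharp)v|^2\leq\|H(x^\sharp)\|\,H(x^\sharp)[v]$, because $H(x^\sharp)\succeq0$. This proves (\ref{dom}) for $y=x^\sharp$. The general case follows by Taylor expansion at $x^\sharp$.

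\smallskip
{\it Step 3: construction near $A$.}
Let $\lambda:=\Lambda\circ\nabla\gamma$, so that $\lambda\geq\lambda_0>0$ near $A$. At $x$,
\[
\nabla^2(\rho\lambda)[v]=\lambda\big(H[v]+\nabla^3\gamma[\rho\tau,v,v]\big)+2\rho_v\la\nabla\Lambda,Hv\ra+\rho\,\nabla^2\Lambda[Hv].
\]
The first parenthesis equals $H(x^\sharp)[v]+O(t^2|v|^2)$. By (\ref{dom}), the other two terms are $O(|\rho_v|\sqrt Q)$ and $O(tQ)$. So for some $B>0$ and all small $t$,
\[
\nabla^2(\rho\lambda)[v]\geq\tfrac12\lambda_0\,Q-B\,(\rho_v^2+t^2|v|^2).
\]
Let $\omega(x):=|x|^2+1+7\max_{y\in\Omega}|y|^2$. Using $8|\rho\rho_v\la x,v\ra|\leq t^2|v|^2+16|x|^2\rho_v^2$, we get
\begin{equation}\label{corr}
\begin{split}
\nabla^2(\rho^2\omega)[v]&=2\omega\rho_v^2+8\rho\rho_v\la x,v\ra+2t^2|v|^2+2\omega\rho H[v]\\
&\geq\rho_v^2+t^2|v|^2+2\omega\rho H[v].
\end{split}
\end{equation}
The last term is $O(tQ)$. Hence $u_0:=\rho\lambda+B\rho^2\omega$ satisfies $\nabla^2u_0[v]\geq\lambda_0Q/4$ on $\Omega\cap\overline U$, for a small open neighborhood $U$ of $A$. (Corrections of this type are used in \cite{hm}.) We may assume that $u_0$ has the sign of $\rho$ on $\overline U$.

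\smallskip
{\it Step 4: proof of {\rm (i)}.}
Choose $\delta>0$ with $u_0\leq-3\delta$ on $\K\cap\partial U$. Choose $\epsilon>0$ such that $u_1:=-2\delta+\epsilon|x|^2\leq-\delta$ on $\K$. Let $\chi$ be smooth, even and convex, with $\chi(s)=|s|$ for $|s|\geq\delta/2$. Near $\K$ define
\[
u:=\tfrac12\big(u_0+u_1+\chi(u_0-u_1)\big)\ \text{ in $U$},\qquad u:=u_1\ \text{ outside $U$}.
\]
This function is smooth, equals $u_0$ near $A$, and is negative on $\K\setminus A$. In $U$ its Hessian dominates a convex combination of those of $u_0$ and $u_1$. So $\nabla^2u$ is positive definite on $\K\setminus A$. If $\Omega$ is a ball, extend $u$ by $u_0=\rho+B\rho^2\omega$ outside $\K$. There $\rho>0$ and $H\succeq0$, so the Hessian is positive definite by (\ref{corr}).

Thus $-u/g$ is a good multiplier. It equals $\Lambda(\nu)/q$ on $X$ near $A$, so the difference is $g$ times a smooth function.

\smallskip
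{\it Step 5: proof of {\rm (ii)}.}
Write $-e_\ell g=\rho\eta$, so that $\eta=qe_\ell$ on $X$. Let $\epsilon$ be the sum of $[\eta]$ and the $C^3$ norm of $\eta$ on a fixed small neighborhood of $A$. Then $\epsilon\to0$ as $\ell\to\infty$. Away from $A$ the conclusion follows from $C^2$ convergence. So it is enough to show that $\nabla^2(\rho\eta)[v]=O(\epsilon Q)$ near $A$, uniformly in $\ell$.

Write $\eta=\eta_0+\rho\eta_1$, where $\eta_0:=\eta\circ\pi$ and $\eta_1:=\int_0^1\la\nabla\eta((1+s\rho)\pi),\pi\ra\,ds$. The $C^2$ norm of $\eta_1$ is $O(\epsilon)$. Expanding as in (\ref{corr}) gives $\nabla^2(\rho^2\eta_1)[v]=O(\epsilon Q)$.

Next let $a:=\pi(x^\sharp)$. Then $a\in A$ by Step 1, and $|x-a|=O(t)$. At $a$, the function $\eta_0$ has the $2$-jet of some $F\circ\nabla\gamma$ with $\|F\|=O(\epsilon)$. Therefore, by (\ref{dom}),
\begin{align*}
\la\nabla\eta_0(x),v\ra&=\la\nabla F,H(a)v\ra+O(\epsilon t|v|)=O(\epsilon\sqrt Q),\\
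t\,\nabla^2\eta_0(x)[v]&=t\,\nabla^2F[H(a)v]+t\,\nabla^3\gamma(a)[\nabla F,v,v]+O(\epsilon t^2|v|^2)=O(\epsilon Q).
\end{align*}
So $\nabla^2(\rho\eta_0)[v]=\eta_0H[v]+2\rho_v\la\nabla\eta_0,v\ra+\rho\nabla^2\eta_0[v]=O(\epsilon Q)$.
\end{proof}

\begin{thm}\label{th-main}
Let Assumption \ref{ass1} hold, with smooth $g_j$'s. For every $j$ there is a function $h_j$, smooth and positive near $\K$, such that $h_jg_j$ is concave on $\K$, with negative definite Hessian on $\K\setminus A_j$. It can be taken to be a rational function of $x$, $g_j(x)$ and $\nabla g_j(x)$.
\end{thm}

\begin{proof}
If $A_j=\emptyset$, take a polynomial $C^2$-close on $\K$ to $(R-|x|^2)/g_j$, with $R$ large. Otherwise let $\psi$ be as in Lemma \ref{good}(i), and let $\psi_\ell$ be polynomials converging to $\psi$ in $C^3$ near $\Omega$. The functions $e_\ell:=g(\psi_\ell-\psi)$ vanish on $X$, so $[qe_\ell]=0$. By Lemma \ref{good}(ii),
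\begin{equation}\label{rat}
h:=\Lambda(\nu)/q+g\,\psi_\ell
\end{equation}
is a good multiplier for large $\ell$.
\end{proof}

The $h_j$'s are positive on some polytope containing $\K$ in its interior. So the functions $h_jg_j$, together with affine constraints that are never active, represent $\K$.

\subsection{Polynomial multipliers}
Now let all $g_k$'s be polynomials, and keep the notation above. Call $a\in A$ \emph{flat} if the Gauss curvature of $X$ vanishes at $a$. Equivalently, $\nu|_X$ is not an immersion at $a$. Let $Z\subset\C^n$ be the Zariski closure of the set of flat points. The rational map $\nu$ is holomorphic near $A$.

\begin{assumption}\label{ass2}
Every $a\in A\cap Z$ is an isolated point of $\{z\in Z:\nu(z)=\nu(a)\}$.
\end{assumption}

In other words, $Z$ contains no complex curve through a point of $A$ along which the tangent hyperplane of $\{g=0\}$ is constant. To clear the denominator of (\ref{rat}), we need a positive multiple $P$ of $q$ with $[P]<\infty$. The next lemma reduces this to a pointwise condition. It is in the spirit of the theory of composite differentiable functions \cite{bmp}.

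\begin{lem}\label{unif}
There is an integer $N$ such that $[P]<\infty$ for every polynomial $P$ that is $N$-composite at every point of $A$.
\end{lem}

\begin{proof}
We prove the following by induction on $\dim S$. For every compact semialgebraic $S\subset A$ and every $k$, there is $N\geq k$ such that if $P$ is $N$-composite at every point of $S$, then (\ref{comp}) holds for $e=P$ with a bounded family $(F_a)_{a\in S}$ of polynomials of degree at most $k$. This is trivial for $S=\emptyset$.

Let $T(a)$ be the linear map sending $F$, of degree at most $k$, to the $k$-jet of $F\circ\nabla\gamma$ at $a$. It is continuous and semialgebraic in $a\in S$. Let $S'$ be the set of points where the rank of $T$ is not locally constant on $S$. It is closed, semialgebraic and nowhere dense in $S$, so $\dim S'<\dim S$. On $S\setminus S'$ the least nonzero singular value $\sigma(a)$ of $T(a)$ is continuous and positive. If $S'=\emptyset$, we are done with $N=k$. Otherwise the \L ojasiewicz inequality \cite[Proposition 2.6.4]{bcr} gives $c>0$ and an integer $r$ with $\sigma(a)\geq c\dist(a,S')^r$ on $S\setminus S'$.

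Apply the induction hypothesis to $S'$ and $k+r$. This gives $N$ and a bounded family $(G_b)_{b\in S'}$. For $a\in S$ let $b$ be a nearest point of $S'$. The function $P\circ\pi-G_b\circ\nabla\gamma$ has zero $(k+r)$-jet at $b$, and its derivatives are bounded uniformly in $b$. So its $k$-jet at $a$ is $O(|a-b|^r)$, and is zero if $a\in S'$. This jet lies in the range of $T(a)$, hence equals $T(a)F'_a$ with $F'_a$ bounded uniformly in $a$. Take for $F_a$ the Taylor polynomial of degree $k$ of $G_b+F'_a$ at $\nu(a)$.
\end{proof}

The second lemma is purely algebraic.

\begin{lem}\label{jets}
Let $b\in\C[x]$ and $z_0\in U:=\{z\in\C^n:b(z)\neq0\}$. Let $\Phi:U\to\C^p$ have components in $\C[x,1/b]$. Let $V\subset\C^n$ be an algebraic set containing $\{b=0\}$ and $z_0$, such that $\Phi$ has finite fibers on $V\cap U$. Then for every $N\geq1$ there are $P\in\C[x]$ with $P(z_0)=1$, and polynomials $F_z$, $z\in V$, such that
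\[
P(x)-F_z(\Phi(x))=O(|x-z|^N)\quad\text{as $x\to z$ in $\C^n$},
\]
with $F_z=0$ whenever $b(z)=0$.
\end{lem}

\begin{proof}
We use induction on $d:=\dim(V\cap U)$. If $d=0$, take $P=b^NR$, where $R$ is a polynomial with the same $N$-jet as $b^{-N}$ at each point of the finite set $V\cap U$.

Let $d\geq1$. By Noether normalization, some linear map $\C^p\to\C^d$ has finite fibers on the Zariski closure of $\Phi(V\cap U)$. After composing $\Phi$ with it, we may assume $p=d$. Let $V_1$ be the union of the $d$-dimensional irreducible components of $V$ that meet $U$. On each of them $\Phi$ has generic rank $d$. So there are polynomials $y_1,\ldots,y_{n-d}$, vanishing on $V_1$, such that the Jacobian determinant of $(\Phi,y)$ vanishes identically on no component of $V_1$.

Choose a polynomial $\delta$ that is divisible by $b$ and by the numerator of this Jacobian, vanishes at $z_0$ and on the other components of $V$, and vanishes identically on no component of $V_1$. Then $Y:=V\cap\{\delta=0\}$ contains $\{b=0\}$ and $z_0$, and $\dim(Y\cap U)<d$.

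Where $\delta\neq0$, the functions $(\Phi,y)$ are local coordinates. The vector fields $\partial/\partial y_i$ of these coordinates have coefficients in $\C[x,1/\delta]$. So for large $r$,
\[
D:=\delta^r\sum_{1\leq|\alpha|<N}\frac{(-y)^\alpha}{\alpha!}\,\frac{\partial^{|\alpha|}}{\partial y^\alpha}
\]
is a differential operator with polynomial coefficients. It has order less than $N$ and annihilates every function of $\Phi$.

Let $I$ be the ideal of $V$ and $J:=(\delta^{r+N})+I^N$. The zero set of $J$ is $Y$. There is $M$ such that $J$ contains every polynomial vanishing to order $M$ at all points of $Y$. Indeed, each primary component of $J$ contains a symbolic power of its radical. By the Zariski--Nagata theorem \cite[Theorem 3.14]{eis}, the $M$th symbolic power of a prime ideal consists of the polynomials vanishing to order $M$ at all of its zeros.

Apply the induction hypothesis to $Y$, with $M+N$ in place of $N$, and call the resulting polynomial $P_0$. For $z\in Y$, the polynomial $DP_0=D(P_0-F_z\circ\Phi)$ vanishes to order $M$ at $z$. So $DP_0\in J$, that is, $DP_0-\delta^{r+N}R\in I^N$ for some polynomial $R$. Put
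\[
P:=P_0+\delta^NR.
\]
Since $\delta=0$ on $Y$, we have $P(z_0)=1$, and $P$ has the required property at the points of $Y$. Let $z\in V\setminus Y$. Then $y(z)=0$ and $\delta(z)\neq0$. Near $z$ write $P_0=\widehat P(\Phi,y)$ with $\widehat P$ holomorphic. By Taylor's formula,
\[
P=P_0+\delta^{-r}DP_0+O(|x-z|^N)=\widehat P(\Phi,0)+O(|x-z|^N).
\]
Take for $F_z$ a Taylor polynomial of $\widehat P(\cdot,0)$ at $\Phi(z)$.
\end{proof}

\begin{thm}\label{th-poly}
Let the $g_k$'s be polynomials satisfying Assumption \ref{ass1}, and let $g=g_j$ satisfy Assumption \ref{ass2}.

{\rm (a)} There is a polynomial $h$, positive on $\K$, such that $hg$ is concave on $\K$. If $m=1$, the same holds on any prescribed ball.

{\rm (b)} If $m=1$ and the leading form of $g$ has no nonzero real root, then there is a polynomial $h$, positive on $\R^n$, such that $hg$ is concave on $\R^n$.
\end{thm}

\begin{proof}
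(a) The case $A=\emptyset$ was treated in Theorem \ref{th-main}. Take $N$ larger than $\deg q$ and than the integer of Lemma \ref{unif}. Let $Z'$ be the set of points of $Z\setminus\{q=0\}$ that are not isolated in their fiber under $\nu|_Z$. By semicontinuity of fiber dimension, $Z'$ is Zariski closed in $\{q\neq0\}$. By Assumption \ref{ass2} it does not meet $A$.

Given $z_0\in A$, choose a multiple $b$ of $q$ that vanishes on $Z'$ but not at $z_0$. Apply Lemma \ref{jets} with $\Phi=\nu$ and $V=Z\cup\{b=0\}\cup\{z_0\}$. The resulting polynomial equals $1$ at $z_0$. It vanishes to order $N>\deg q$ on $\{q=0\}$, so it is divisible by $q$. Its real and imaginary parts are therefore real multiples of $q$, and they are $(N-1)$-composite at every point of $A\cap Z$. At the other points of $A$ the map $\nu|_X$ is an immersion, so every smooth function is composite there to every order.

By compactness, finitely many real polynomials $P_i$ obtained in this way have no common zero on $A$. Then
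\[
P:=qg^2+\sum_iP_i^2
\]
is positive on $\Omega$ and divisible by $q$. It is $(N-1)$-composite on $A$, so $[P]<\infty$ by Lemma \ref{unif}.

Let $M>\max_\Omega P$ and $d:=\deg\Lambda$, and put
\[
\theta_k(s):=\big(1-(1-s/M)^k\big)^{d+1},\qquad e_k:=(\theta_k(P)-1)\,\Lambda(\nu)/q.
\]
As $k\to\infty$, $\theta_k\to1$ with all derivatives on compact subsets of $(0,M)$. So $e_k\to0$ in $C^3$ near $\Omega$. Also $[qe_k]\to0$, by the chain rule and $[P]<\infty$. Let $h$ be the good multiplier (\ref{rat}). By Lemma \ref{good}(ii),
\[
h+e_k=\theta_k(P)\,\Lambda(\nu)/q+g\,\psi_\ell
\]
is a good multiplier for large $k$. It is a polynomial, because $q^{d+1}$ divides $\theta_k(P)$.

(b) We add a high power of $|x|^2$, a device used for positive polynomials by Kurdyka and Spodzieja \cite{ksp}. Choose $R$ with $\K\subset\{|x|<R/3\}$. Let $h$ be a polynomial good multiplier for $\Omega=\{|x|\leq R\}$. Put
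\[
h_k:=h-g\,(2|x|/R)^{2k},\qquad E_k:=g^2\,(2|x|/R)^{2k},
\]
so that $-h_kg=-hg+E_k$. By Lemma \ref{good}(ii), $h_k$ is a good multiplier on $\{|x|\leq R/3\}$ for large $k$.

On $\{|x|\geq R/3\}$, the hypothesis on the leading form shows that $1/|g|$, $|x|\,|\nabla g|/|g|$ and $|x|^2\|\nabla^2g\|/|g|$ are bounded. Write $v_r:=\la x,v\ra/|x|$. For a constant $C$ independent of $k$, and for large $k$,
\begin{align*}
|x|^2\,\nabla^2E_k[v]/E_k&=|x|^2\big(\nabla^2\ln E_k[v]+\la\nabla\ln E_k,v\ra^2\big)\\
&\geq(2k-C)|v|^2+(2k^2-4k)v_r^2\ \geq\ k|v|^2.
\end{align*}
So $\nabla^2(-h_kg)\succeq0$ for $R/3\leq|x|\leq R$. For $|x|\geq R$ we get $\nabla^2E_k[v]\geq ck(|x|/R)^{2k-2}|v|^2$, with $c>0$ independent of $k$. For large $k$ this dominates the Hessian of the fixed polynomial $hg$. Thus $h_kg$ is concave on $\R^n$. It is positive at $0$ and zero on $\partial\K$, hence negative outside $\K$. So $h_k>0$ outside $\K$ as well.
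\end{proof}

Call $g$ \emph{nonsingular} if the gradient of its homogenization has no zero in $\C^{n+1}\setminus\{0\}$.

\begin{cor}\label{cases}
Let the $g_k$'s be polynomials satisfying Assumption \ref{ass1}. The conclusion of Theorem \ref{th-poly}{\rm (a)} holds for $g=g_j$ in each of the following cases:
\begin{enumerate}
\item $g$ is nonsingular;
\item $A$ contains no segment and the set of flat points has dimension at most one;
\item $m=1$ and $n\leq3$.
\end{enumerate}
If $m=1$ and $g$ is nonsingular, then $\K$ is a sublevel set of a convex polynomial.
\end{cor}

\begin{proof}
(1) If $g$ is affine, take $h=1$. Otherwise the partial derivatives of the homogenization are forms of positive degree with no common projective zero. So the Gauss map that they define is finite, and Assumption \ref{ass2} holds.

(2) By Lemma \ref{face}, $\nu$ is injective on $A$. The set $Z$ consists of finitely many points and irreducible curves, and each curve contains infinitely many points of $A$. So $\nu$ is constant on none of the curves, and Assumption \ref{ass2} holds.

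(3) If $A$ contained a segment, then $\K$ would contain a line. So $\nu$ is injective on $X=A$. By the constant rank theorem, the flat points have empty interior in $X$. They therefore form a set of dimension at most $n-2$, and (2) applies.

Finally, let $m=1$ and let $g$ be nonsingular. Near a real point at infinity of the projective hypersurface, its real points would form a manifold of dimension $n-1$. As $X$ is bounded, this manifold would lie in the hyperplane at infinity. The leading form would then vanish identically, which is absurd. So Theorem \ref{th-poly}(b) applies.
\end{proof}

\subsection{Convex sets without convex representation}
We first show that the bound $n\leq3$ is sharp. In particular, Assumption \ref{ass2} cannot be omitted from Theorem \ref{th-poly}.

\begin{thm}\label{th-quartic}
Let $n\geq4$ and $\K:=\{x\in\R^n:g(x)\geq0\}$, where
\[
g(x):=(1+x_1/2)^4-\Gamma(x),\qquad
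\Gamma(x):=(x_1^2+x_2^2)^2+6(x_1^2+x_2^2)x_3^2+\sum_{i=3}^nx_i^4.
\]
Then Assumption \ref{ass1} holds, but $\K$ has no representation by finitely many polynomials that are concave on $\K$.
\end{thm}

\begin{proof}
We have $r^4+6r^2x_3^2+x_3^4=\frac12((r+x_3)^4+(r-x_3)^4)$. This is convex in $(r,x_3)$ and nondecreasing in $r\geq0$. Substituting $r=(x_1^2+x_2^2)^{1/2}$ shows that $\Gamma$ is convex, so $\Gamma^{1/4}$ is a norm. Put $w:=1+x_1/2$. As $|x_1|\leq\Gamma^{1/4}$, we have $w>0$ on $\K$, and $\K=\{\Gamma^{1/4}\leq w\}$ is compact and convex. On $\{g=0\}$ we have $\la x,\nabla g\ra=-4w^3\neq0$.

By restricting to $x_5=\cdots=x_n=0$, we may assume $n=4$. The polynomial $g+x_4^4$ does not involve $x_4$, and it has a simple factor, because it restricts to $1-x_3^4$ on the $x_3$-axis. By Eisenstein's criterion, $g$ is irreducible. Given any representation of $\K$ by nonzero polynomials, their product vanishes on $\partial\K$, so one of them is divisible by $g$. It is therefore enough to prove that \emph{if $h$ is a polynomial and $p=hg$ is concave on $\K$, then $p=0$.}

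Let $\Sigma:=\{x\in\R^4:g(x)=0,\ x_1^2+x_2^2=x_3^2\}$, and put
\[
v(x):=(x_1,x_2,-x_3,0),\qquad V(x):=v(x)+\tfrac12x_1\,x.
\]
For $x\in\Sigma$, direct expansion gives
\[
\Gamma(x+sv)=\Gamma(x)+8x_3^4s^4,\qquad w(x+sV)=(1+sx_1/2)\,w(x).
\]
By homogeneity of $\Gamma$, it follows that $g(x+sV)=-8x_3^4s^4$. Hence $\nabla^2p(x)[V(x)]=0$. Since $\nabla^2p(x)\preceq0$, we obtain
\begin{equation}\label{ker}
\nabla^2p(x)\,V(x)=0\qquad\forall x\in\Sigma.
\end{equation}
For $u$ near $0$ in $\C^2$, define $x(u)$ by
\[
(x_1,x_2,x_3)=(u_1^2-u_2^2,\ 2u_1u_2,\ u_1^2+u_2^2),\qquad x_4=(w^4-8x_3^4)^{1/4}.
\]
This map is holomorphic and sends real $u$ into $\Sigma$. So (\ref{ker}) holds at $x(u)$ for complex $u$ too. Taking $u_2={\rm i}u_1$, we see that it holds at
\[
Y(s):=(s,\ {\rm i}s,\ 0,\ 1+s/2)
\]
for small $s$. But $V(Y(s))=s(1+s/2)\,Y'(s)$. So the polynomial map $s\mapsto\nabla p(Y(s))$ is constant.

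Since $g(Y(s))=0$, the last component of this map is $-4h(Y(s))(1+s/2)^3$, which vanishes at $s=-2$. Hence $\partial p/\partial x_4=0$ at $Y(0)=(0,0,0,1)$. Concavity along the $x_4$-axis gives $p(0)\leq0$. But $p$ is concave on $\K$ and zero on $\partial\K$, so it is either identically zero or positive in the interior. Thus $p=0$.
\end{proof}

Next we show that linear independence cannot be replaced by (\ref{dege}), even if one allows nonpolynomial functions, more constraints and more variables.

\begin{thm}\label{th-none}
The set
\[
\K:=\{x\in\R^3:\ x_3\geq0,\quad x_3+x_1^6-(6x_1^2-x_2)^3\geq0,\quad1-|x|^2\geq0\}
\]
is compact and convex, and this representation satisfies Slater's condition and (\ref{dege}). However, $\K$ is not the projection of any compact convex set
\[
L=\{y\in\R^{3+k}:G_i(y)\geq0,\ i=1,\ldots,p\},\qquad k\geq0,
\]
where the $G_i$'s are $C^1$, are concave on $L$, and satisfy Slater's condition.
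\end{thm}

\begin{proof}
Let $w:=6x_1^2-x_2$ and $r:=w^3-x_1^6$. Then $r\geq0$ if and only if $w\geq x_1^2$, and
\[
\nabla^2r[v]=6w\la\nabla w,v\ra^2+(36w^2-30x_1^4)\,v_1^2.
\]
So $r$ is convex near every nonzero point of $\{r\geq0\}$. Hence $\max(0,r)$ is locally convex on $\R^2\setminus\{0\}$, and by continuity it is convex on $\R^2$. Thus $\K$ is convex. Condition (\ref{dege}) is clear, and $(0,0,1/2)$ is a Slater point.

Suppose that $L$ exists. We first claim that for $G=G_i$ and $y,y'\in L$,
\begin{equation}\label{star}
G(y)=0,\ \ \la\nabla G(y),y'-y\ra=0\quad\Longrightarrow\quad G(y')=0,\ \ \nabla G(y')=\nabla G(y).
\end{equation}
Indeed, $G$ vanishes on $[y,y']$, being concave and nonnegative there. In particular both gradients are orthogonal to $y'-y$. For $z\in L$ and $s,\epsilon\in(0,1)$, concavity gives
\[
G\big(sy+(1-s)y'+s\epsilon(z-y)\big)\geq s\,G(y+\epsilon(z-y)).
\]
Divide by $s\epsilon$, let $\epsilon\to0$, and then let $s\to0$. We get $\la\nabla G(y')-\nabla G(y),z-y\ra\geq0$. Exchanging $y$ and $y'$ gives the opposite inequality. As $L$ has interior points, (\ref{star}) follows.

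For small $t>0$, the first two constraints of $\K$ are active at $b_t:=(t,5t^2,0)$. The linearization of the second one at $b_t$ is
\[
\ell_t(x):=x_3-30t^5(x_1-t)+3t^4(x_2-5t^2),
\]
and it is nonnegative on $\K$. Regard $\ell_t$ and $x_3$ as functions on $\R^{3+k}$, and let $y_t\in L$ project to $b_t$. Then $y_t$ minimizes $\ell_t$ on $L$, so
\[
\nabla\ell_t=\sum_i\lambda_i(t)\nabla G_i(y_t),\qquad\lambda_i(t)\geq0,\quad\lambda_i(t)G_i(y_t)=0.
\]
At a Slater point $\bar y$ we have $\ell_t(\bar y)\geq\sum_i\lambda_i(t)G_i(\bar y)$, so the multipliers are bounded. Along a sequence $t\to0$, we may assume $y_t\to y_0$ and $\lambda(t)\to\lambda$. Then $\nabla x_3=\sum_i\lambda_i\nabla G_i(y_0)$, and $G_i(y_0)=0$ whenever $\lambda_i>0$.

Since $x_3$ vanishes at $y_t$ and at $y_0$, the nonnegative numbers $\lambda_i\la\nabla G_i(y_0),y_t-y_0\ra$ have sum zero. By (\ref{star}), $G_i(y_t)=0$ and $\nabla G_i(y_t)=\nabla G_i(y_0)$ whenever $\lambda_i>0$. Therefore
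\[
\nabla(\ell_t-x_3/2)=\sum_i(\lambda_i(t)-\lambda_i/2)\,\nabla G_i(y_t).
\]
For small $t$ in our sequence, this is a nonnegative combination of gradients active at $y_t$. Hence $\ell_t\geq x_3/2$ on $L$, and so on $\K$. But for small $s>0$, the point $(t,\,5t^2-s,\,(t^2+s)^3-t^6)$ lies in $\K$. There $\ell_t=3t^2s^2+s^3$, while $x_3\geq3t^4s$. Letting $s\to0$ gives a contradiction.
\end{proof}

\subsection{Discussion}
With the multipliers of Theorem \ref{th-main}, the log-barrier
\[
f-\mu\sum_{j=1}^m\ln(h_jg_j)
\]
is strictly convex in the interior of $\K$ for every $\mu>0$. It has exactly one stationary point $x_\mu$. The Lagrangian is convex on $\K$, so the usual bound $f(x_\mu)-f^*\leq m\mu$ holds. The multipliers do not depend on $f$.

\begin{ex}
The Cassini oval $\{((x_1+1)^2+x_2^2)((x_1-1)^2+x_2^2)\leq4\}$ illustrates convexity by accident in \cite{las2}. Its curvature vanishes at $(0,\pm1)$, so the construction of \cite{hn1} does not apply. Assumption \ref{ass2} holds because $m=1$ and $n=2$, and the leading form is definite. By Theorem \ref{th-poly}(b), the oval is a sublevel set of a convex polynomial.
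\end{ex}

\begin{ex}
The degree of $h$ in Theorem \ref{th-poly} cannot be bounded in terms of $n$ and $\deg g$. Take $g$ as in Theorem \ref{th-quartic} with $n=4$, and put $g_\epsilon:=g-\epsilon|x|^4$. The body $\{g_\epsilon\geq0\}$ is a projective image of $\{\Gamma+\epsilon|x|^4\leq1\}$, so it has no flat points. It therefore has a polynomial multiplier $h_\epsilon$. If the degrees stayed bounded along a sequence $\epsilon\to0$, a normalized limit would be a nonzero polynomial $h$ with $hg$ concave on $\{g\geq0\}$. The proof of Theorem \ref{th-quartic} excludes this.
\end{ex}

When $m\geq2$, rescaling cannot in general produce concavity outside $\K$. For instance, in $\{x_1\geq0,\ x_1^3\leq x_2\leq1\}$ the curvature of the cubic changes sign at a corner. If one asks only for $C^1$ functions, the class used in \cite{las2}, then concavity on $\R^n$ can be achieved. The proof uses convex envelopes, as in Azagra and Mudarra \cite{am}. We need a theorem of Kirchheim and Kristensen \cite{kk}: the convex envelope of a differentiable function on $\R^n$ that tends to $+\infty$ at infinity is $C^1$.

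\begin{prop}\label{c1}
Under Assumption \ref{ass1}, $\K$ has a representation by at most $m$ concave $C^1$ functions on $\R^n$ that satisfies Slater's condition.
\end{prop}

\begin{proof}
For $A_j\neq\emptyset$ let $\sigma_j(x):=\max_{a\in A_j}\la\nu_j(a),x\ra$. This function is convex and Lipschitz, and $\K=\bigcap_j\{\sigma_j\leq1\}$. By Lemma \ref{face}, $\K\cap\{\sigma_j=1\}=A_j$. By the same lemma, at $x\in A_j$ the only maximizing vector is $\nu_j(x)$, so $\sigma_j$ is differentiable at $x$.

Let $\delta\geq0$ be smooth, with zero set $A_j$, and so small that $\operatorname{Lip}(\sigma_j)\,\delta\leq(1-\sigma_j)/2$ on $\K$. A series of bump functions with small coefficients will do. Let $\varphi$ be a smooth even probability density supported in the unit ball, and put
\[
S_j(x):=\int\sigma_j(x+\delta(x)z)\,\varphi(z)\,dz+\dist(x,\K)^2.
\]
Then $S_j\geq\sigma_j$ everywhere, and $S_j\leq(1+\sigma_j)/2$ on $\K$. The function $S_j$ is differentiable off $A_j$. It is also differentiable at $a\in A_j$, because $\delta(x)=O(|x-a|^2)$. Let $G_j$ be $1$ minus its convex envelope. Then $G_j$ is concave and $C^1$. Moreover $G_j\leq1-\sigma_j$ everywhere, and $G_j\geq(1-\sigma_j)/2$ on $\K$. So the $G_j$'s represent $\K$, and $G_j(0)\geq1/2$.
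\end{proof}

\end{document}
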